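# SHARP NONCONVEX CONVERGENCE OF SPLIT FEDERATED LEARNING WITH A SEQUENTIAL SERVER

Claude

*Autonomous unpublished manuscript*

## Abstract

In split federated learning (SFL), $K$ clients train the first layers of a network and a server trains the rest. The variant SFL-V2 averages the client blocks every $p$ iterations and updates one server block on the clients in turn. Its known nonconvex guarantees worsen with $K$, but they are only upper bounds. We determine its worst-case error up to universal constants, for every constant stepsize and below an explicit accuracy threshold. With the best common stepsize, reaching mean squared gradient norm $\epsilon^2$ takes

$$\Theta\Big(\frac{L\Delta}{\epsilon^2}\Big[\frac{K\sigma^2}{\epsilon^2}+(K^{3/2}+p)\frac{\zeta}{\epsilon}+p\min\Big\{K^{1/2}\frac{\zeta}{\epsilon},\,K^{3/4}\sqrt{\frac{\zeta}{\epsilon}}\Big\}\Big]\Big)$$

iterations, where $L,\Delta,\sigma,\zeta$ measure smoothness, initial gap, noise and heterogeneity. Gradients need not be bounded. Dividing the server stepsize by $K$ lowers the leading term to $L\Delta\sigma^2/(K\epsilon^4)$, and the resulting complexity is optimal among all pairs of constant stepsizes. These results separate SFL-V2 from the parallel variant SFL-V1 in both directions.

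## 1 Introduction

Federated learning keeps data on the clients, but each client must train a whole model (McMahan et al., 2017). Split learning moves the layers beyond a cut to a server (Gupta and Raskar, 2018). SFL applies this split to many clients at once (Thapa et al., 2022). In SFL-V1 the server holds one copy of its block per client. In SFL-V2 it holds a single copy, which it updates after every client.

Anonymous (2027, Theorem 4.7) analyzes SFL-V2 on compositional nonconvex losses with bounded gradients. After $T$ iterations with stepsize $\eta$, the mean squared gradient norm satisfies

$$\mathcal G_T\le \frac{2\Delta}{\eta T}+\eta L_FC_f^2\,(C_g^2+K^2)+\eta^2L_F^2C_f^2\Big(p^2KC_g^2+\frac{K^3}{3}\Big).\tag{1}$$

Here $C_g$ and $C_f$ bound the client Jacobian and the server gradient, and $L_F$ is the smoothness constant. That paper uses Eq. 1 to recommend SFL-V1 for large $K$. This paper asks which factors in Eq. 1 belong to the algorithm and which to its analysis.

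**Technical challenges.** With a common stepsize, the server block moves $K$ times faster than the averaged client block. A small error can push the server uphill while the client block descends, so the client gradient stays large and the loss never falls. A sharp analysis must decide which errors can sustain this motion. Server noise and the serving order can. The leading part of client drift cannot when the stepsize is small, because it is the gradient of a modified objective. The usual descent argument misses this distinction.

**Why do matching bounds matter?** Two upper bounds cannot show that one algorithm is slower than another. Lower bounds give the choice of variant and stepsize a provable answer.

Our contributions are the following.

- **A sharper upper bound (Sec. 4.2).** The bound has separate constants for the two blocks and assumes no gradient bound. For small stepsizes, it reduces the drift term $Kp^2\eta^2$ to $p^2\eta^2+K^3p^4\eta^4$.
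- **The exact worst-case rate (Secs. 4.2–4.3).** Explicit instances match every term of the resulting rate. They also satisfy the stronger assumptions behind Eq. 1.
- **Optimal stepsizes and two separations (Sec. 4.4).** Rescaling the server stepsize improves the leading complexity implied by Eq. 1 by a factor $K^3$. SFL-V2 can be $\Omega(K^2)$ times slower than SFL-V1 without this rescaling, and $\Omega(p)$ times faster with it.

Sec. 2 discusses earlier work, Sec. 3 defines the algorithms, Sec. 4 states the results, and Sec. 5 gives their limitations. All proofs are in the appendix.

## 2 Related Work

**Theory for SFL.** Han et al. (2024) prove upper bounds for both variants. Huang et al. (2023) study a version that averages the server gradients before applying them. Dachille et al. (2024) note that SFL-V1 coincides with FedAvg, and leave open a guarantee that SFL-V2 can do better. The sharpest leading coefficient we know for SFL-V2 is due to Liang et al. (2026), whose clients take their $p$ steps consecutively. Their bound already weights client gradient energy by $1/K$ and server gradient energy by $K$. We obtain these weights for the variances alone, and prove that the weight $K$ is necessary. To our knowledge, matching nonconvex bounds for SFL-V2 have not been published.

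Table 1: Nonconvex error of SFL-V2 with a common stepsize, omitting the shared term $\Delta/(\eta T)$ and stepsize restrictions. $G^2$ bounds the second moment of the stochastic gradients. The row marked † is the optimization part of a bound for the consecutive protocol, with $G^2$ controlled through the loss.

| Work | Order $\eta$ | Higher orders | Lower bound |
|---|---|---|---|
| Han et al. (2024) | $K^2pL\eta(\sigma^2+\zeta^2)$ | absorbed | × |
| Anonymous (2027) | $K^2L\eta G^2$ | $(K^3+Kp^2)L^2\eta^2G^2$ | × |
| Liang et al. (2026)† | $KL\eta G^2$ | $K^2p^2L^2\eta^2G^2$ | × |
| This work | $KL\eta\sigma^2$ | $(K^3+p^2+Kp^2\min\{1,KpL\eta\}^2)L^2\eta^2\zeta^2$ | ✓ |

**Theory for local and sequential SGD.** Nonconvex upper bounds are known for Local SGD (Koloskova et al., 2020), incremental gradients (Koloskova et al., 2024) and sequential training (Li and Lyu, 2025). The lower bounds of Karimireddy et al. (2020), Glasgow et al. (2022) and Li and Lyu (2025) concern convex losses. None of these settings has two blocks moving at different speeds.

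**Origins of the techniques.** The view that local updates follow a modified objective appears in Charles and Konečný (2021) and Lim et al. (2025). Moreau envelopes serve as potentials in Davis and Drusvyatskiy (2019) and as federated objectives in Dinh et al. (2020). Our noise instances adapt the plateau construction of Drori and Shamir (2020). Producing steady motion from periodic forces is a classical idea in ratchet models (Reimann, 2002) and extremum seeking (Dürr et al., 2013).

## 3 Formulation

### 3.1 Two-Block Formulation

Write a model as $z=(x,w)$, with client block $x$ and server block $w$. Subscripts $c$ and $s$ select these blocks. The objective is $F=\frac1K\sum_kF_k$. For a split network,

$$F_k(x,w)=\mathbb E_\xi\big[f_k(g_k(x;\xi),w;\xi)\big],\tag{2}$$

where $g_k$ computes the activations at the cut and $f_k$ computes the loss from them. The symbols $\lesssim,\gtrsim,\asymp$ hide only universal constants.

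### 3.2 The Two Variants

**SFL-V2.** All clients start from $x_0$ and the server starts from $w_0$. Iteration $t$ sets $w_t^1=w_t$. For $k=1,\dots,K$, it then queries a stochastic gradient $G_t^k=\nabla F_k(y_t^k)+\nu_t^k$ at $y_t^k=(x_t^k,w_t^k)$ and updates

$$x_{t+1}^k=x_t^k-\eta_cG_{t,c}^k,\qquad w_t^{k+1}=w_t^k-\eta_sG_{t,s}^k.$$

It ends with $w_{t+1}=w_t^{K+1}$. If $p$ divides $t+1$, the client blocks are replaced by their mean. The case $\eta_c=\eta_s=\eta$ is the algorithm covered by Eq. 1.

Let $\bar x_t$ be the mean client block, and define

$$z_t=(\bar x_t,w_t),\qquad \mathcal G_T=\frac1T\sum_{t<T}\mathbb E\|\nabla F(z_t)\|^2,\qquad \alpha=\eta_c,\quad\beta=K\eta_s,\quad\rho=\beta/\alpha .$$

Thus $\alpha$ and $\beta$ are the effective stepsizes of the two blocks of $z_t$.

**SFL-V1.** Both blocks are kept per client and averaged every $p$ iterations. With a common stepsize, this is the recursion above with the whole model in the client block.

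## 4 Convergence Analysis

### 4.1 Assumptions

**Assumption 4.1 (Block smoothness).** We have $F(z_0)-\inf F\le\Delta$, and for all $k,z,z'$,

$$|F_k(z')-F_k(z)-\langle\nabla F_k(z),z'-z\rangle|\le\tfrac{L_c}2\|x'-x\|^2+\tfrac{L_s}2\|w'-w\|^2 .$$

**Assumption 4.2 (Bounded variance).** Given everything that precedes its query, $\nu_t^k$ has mean zero, and its blocks have second moments at most $\sigma_c^2$ and $\sigma_s^2$.

**Assumption 4.3 (Bounded heterogeneity).** For $i\in\{c,s\}$ and all $z$, we have $\frac1K\sum_k\|\nabla_iF_k(z)-\nabla_iF(z)\|^2\le\zeta_i^2$.

These conditions follow from those behind Eq. 1.

**Lemma 4.4.** *In Eq. 2, let $g_k(\cdot;\xi)$ be $L_g$-smooth with $\|\nabla g_k\|\le C_g$. Let $f_k(\cdot;\xi)$ be $L_f$-smooth with $\mathbb E\sup\|\nabla f_k\|^2\le C_f^2$. If the initial gap is at most $\Delta$ and samples are independent, then Assumptions 4.1–4.3 hold with*

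$$L_c=C_fL_g+L_fC_g^2,\quad L_s=L_f,\quad\sigma_c=\zeta_c=C_gC_f,\quad\sigma_s=\zeta_s=C_f .$$

The proof is in Appendix B.

### 4.2 Upper and Lower Bounds for SFL-V2

**Theorem 4.5 (Upper bound).** *Let Assumptions 4.1–4.3 hold, with $pL_c\alpha\le1/12$ and $L_s\beta\le1/12$. Put $\ell=\max\{L_c\alpha,L_s\beta\}$, $r^2=L_cp^2\alpha^2\zeta_c^2$ and*

$$P=\frac\Delta T+\frac{L_c\alpha^2\sigma_c^2+L_s\beta^2\sigma_s^2}{K}+\ell\big(L_s\beta^2\zeta_s^2+pL_c\alpha^2\sigma_c^2\big)+\min\Big\{\ell r^2,\;p^2\ell^3r^2+\frac{p\alpha\zeta_c^2}{T}\Big\}.$$

*Then, for all $K,p,T\ge1$,*

$$\mathcal G_T\lesssim\frac{P}{\min\{\alpha,\beta\}}+\max\{L_c,L_s\}\,r^2.\tag{3}$$

*The bound also holds if the serving order varies between iterations, independently of the samples.*

The proof is in Appendix C.

**Role of the cut.** Insert the constants of Lemma 4.4 and take a common stepsize. The term of order $\eta$ becomes $\eta C_f^2(KL_f+L_cC_g^2/K)$. In this term the client-side constants $C_g$ and $L_g$ are divided by $K$, whereas Eq. 1 multiplies them by $K^2$ through $L_F$.

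From now on, let $L_c=L_s=L$, $K\ge3$ and $p\ge2$. For given stepsizes, let $\mathcal W_T$ be the supremum of $\mathcal G_T$ over all instances, in any dimension, that satisfy Assumptions 4.1–4.3.

**Theorem 4.6 (Lower bound).** *Suppose $\zeta_c\le\zeta_s$. For all $\alpha,\beta>0$ and $T\ge1$,*

$$\mathcal W_T\gtrsim\min\{L\Delta,\;E_1+\dots+E_6\},$$

*where*

$$\begin{aligned}
E_1&=\frac{\Delta}{\min\{\alpha,\beta\}T}, & E_2&=(1+\rho)\frac{L\beta\sigma_s^2}{K},\\
E_3&=pL^2\alpha^2\sigma_c^2\,\mathbf 1\{pL\alpha\le1\}, & E_4&=\min\{1,pL\alpha\}^2\zeta_c^2,\\
E_5&=(1+\rho)\min\{1,L\beta\}^2\zeta_s^2,\qquad & E_6&=\min\big\{1,\;\rho(pL\alpha)^2\min\{1,pL\beta\}^2\big\}\zeta_c^2 .
\end{aligned}$$

*The hard instances have the form of Eq. 2 with $g_k$ the identity, and their sample losses have bounded, $L$-Lipschitz gradients.*

The proof is in Appendix D. Three terms grow with the speed ratio $\rho$. They come from server noise ($E_2$), the cyclic order ($E_5$), and the periodic force that drifting clients exert on the server ($E_6$).

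### 4.3 The Exact Rate with a Common Stepsize

The *complexity* $T_\epsilon$ is the least $T$ for which some permitted choice of stepsizes gives $\mathcal W_T\le\epsilon^2$. Below, $c>0$ is a small universal constant.

**Theorem 4.7 (Main result).** *Let $\sigma_c=\sigma_s=\sigma$, $\zeta_c=\zeta_s=\zeta>0$ and $\epsilon_0=\min\{\zeta,L\Delta/\zeta\}$. For $\eta_c=\eta_s=\eta$, define*

$$\mathcal E=\frac{\Delta}{\eta T}+KL\eta\sigma^2+\Big(K^3+p^2+Kp^2\min\{1,KpL\eta\}^2\Big)L^2\eta^2\zeta^2 .$$

*For every $\eta>0$ and $T\ge1$,*

$$\min\{\mathcal W_T,\epsilon_0^2\}\asymp\min\{\mathcal E,\epsilon_0^2\}.\tag{4}$$

*Consequently, for $\epsilon\le c\epsilon_0$, the complexity over common stepsizes is*

$$T_\epsilon\asymp\frac{L\Delta}{\epsilon^2}\Big[\frac{K\sigma^2}{\epsilon^2}+(K^{3/2}+p)\frac\zeta\epsilon+p\min\Big\{K^{1/2}\frac\zeta\epsilon,\;K^{3/4}\sqrt{\frac\zeta\epsilon}\Big\}\Big].\tag{5}$$

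The proof is in Appendix E.

**Dependence on $K$.** Eq. 4 settles the three factors in Eq. 1. The factor $K^2$ drops to $K$ and no further. The factor $K^3$ is necessary. The factor $Kp^2$ is necessary when $KpL\eta\gtrsim1$, and falls to $p^2$ as $\eta$ decreases.

**An intermediate regime.** The last term of Eq. 5 can scale as $\epsilon^{-5/2}$, and it can dominate. For example, it exceeds the other terms by a factor of order $K^{1/4}$ when $\sigma=0$, $p\ge K^{3/2}$ and $\zeta/\epsilon=K$.

### 4.4 Separate Stepsizes and the Choice of Variant

**Theorem 4.8 (Separate stepsizes).** *Suppose $\sigma_c\le\sigma_s$, $\zeta_c\le\zeta_s$ and $\epsilon^2\le c\min\{\zeta_c^2,L\Delta\}$. The complexity over all pairs $(\eta_c,\eta_s)$ is*

$$T_\epsilon\asymp\frac{L\Delta}{\epsilon^2}\Big[\frac{\sigma_s^2}{K\epsilon^2}+\frac{\zeta_s+\sqrt p\,\sigma_c+p\zeta_c}{\epsilon}\Big],\tag{6}$$

*and this order is attained with $\eta_s=\eta_c/K$.*

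**Corollary 4.9 (Separations).** *For all sufficiently small $\epsilon$:*

1. *If $\sigma_c=\sigma_s>0$ and stepsizes are common, the complexity of SFL-V2 is $\Omega(K^2)$ times that of SFL-V1, even for identical clients.*
2. *If $\sigma_c=\sigma_s=0$, $\zeta_s>0$ and $\zeta_c\le\zeta_s/p$, the complexity of SFL-V1 is $\Omega(p)$ times that of SFL-V2 with $\eta_s=\eta_c/K$. This holds even if SFL-V1 also uses separate stepsizes.*

The proofs are in Appendix E.

**Summary of implications.** In the worst case, the poor scaling of SFL-V2 with $K$ is caused by the common stepsize, and rescaling restores linear speedup. In Eq. 6 the period $p$ multiplies only client-side quantities. A cut that leaves most heterogeneity on the server therefore permits less frequent averaging.

## 5 Discussion and Conclusion

We have determined the nonconvex worst-case complexity of SFL-V2, both with a common stepsize and with two freely chosen stepsizes.

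**Limitation 1 (scope of tightness).** The matching results use one smoothness constant and hold below the stated accuracy thresholds. They take the client-side noise and heterogeneity bounds to be at most their server-side counterparts. The hard instances may depend on the stepsizes and on $T$.

**Limitation 2 (protocol).** We treat constant stepsizes and full participation. The instances for $E_5$ and $E_6$ use the fixed cyclic order, so a random order may reduce those terms. We report no experiments and make no claim about typical networks.

## A Organization of the Appendix

- Appendix B proves Lemma 4.4.
- Appendix C proves the upper bound.
- Appendix D constructs the hard instances.
- Appendix E derives the exact rates and the separations.

## B Proof of Lemma 4.4

Fix a client and a sample, and put $u=g(x)$ and $u'=g(x')$. The first-order remainder of $f(g(x),w)$ equals

$$\big[f(u',w')-f(u,w)-\langle\nabla f(u,w),(u'-u,w'-w)\rangle\big]+\big\langle\nabla_uf(u,w),\,u'-u-\nabla g(x)(x'-x)\big\rangle .$$

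In absolute value, the bracket is at most $\frac{L_f}2(C_g^2\|x'-x\|^2+\|w'-w\|^2)$. The other term is at most $\frac{L_g}2\|x'-x\|^2\sup\|\nabla f\|$. Taking expectations gives Assumption 4.1.

By the chain rule, the blocks of a stochastic gradient have second moments at most $C_g^2C_f^2$ and $C_f^2$. These moments bound both the variance and the heterogeneity. ∎

## C Proof of Theorem 4.5

We prove the bound once for each entry of the minimum in $P$. The first proof uses $F$ as a potential. The second uses an average of Moreau envelopes taken in the client block.

### C.1 Preliminaries

The substitution $(x,w)\mapsto(\sqrt{L_c}\,x,\sqrt{L_s}\,w)$ makes both smoothness constants one. It multiplies $\alpha$ by $L_c$ and divides $\sigma_c^2$, $\zeta_c^2$ and $\|\nabla_cF\|^2$ by $L_c$. It acts likewise on the server block, and leaves $\ell$, $r$ and $P$ unchanged. So it suffices to prove, for $L_c=L_s=1$, that

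$$\frac1T\sum_{t<T}\mathbb E\|\nabla_cF(z_t)\|^2\lesssim\frac P\alpha+r^2,\qquad\frac1T\sum_{t<T}\mathbb E\|\nabla_sF(z_t)\|^2\lesssim\frac P\beta+r^2.\tag{7}$$

Each $\nabla F_k$ is now 1-Lipschitz. Indeed, $F_k+\frac12\|\cdot\|^2$ is convex and satisfies the quadratic upper bound with constant 2. Its gradient is therefore $\frac12$-cocoercive (Nesterov, 2004, Theorem 2.1.5). With $d=z-z'$ and $g=\nabla F_k(z)-\nabla F_k(z')$, this says $\langle g+d,d\rangle\ge\frac12\|g+d\|^2$, that is, $\|g\|\le\|d\|$.

Define

$$\Lambda=\operatorname{diag}(\alpha I,\beta I),\quad|g|^2=\langle g,\Lambda g\rangle,\quad\Sigma=\frac{\alpha^2\sigma_c^2+\beta^2\sigma_s^2}K,\quad Q=\beta^2\zeta_s^2+p\alpha^2\sigma_c^2 .$$

Then $\|\Lambda g\|^2\le\ell|g|^2$ and $|g|^2\le\ell\|g\|^2$. Also $P=\min\{P_1,P_2\}$, where

$$P_1=\frac\Delta T+\Sigma+\ell Q+\ell r^2,\qquad P_2=\frac{\Delta+p\alpha\zeta_c^2}T+\Sigma+\ell Q+p^2\ell^3r^2 .$$

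All iterates have finite second moments, by induction. The noises are martingale differences in serving order, so $\bar\nu_t=\frac1K\sum_k\nu_t^k$ satisfies $\mathbb E\|\Lambda\bar\nu_t\|^2\le\Sigma$. If the order varies, condition on it and read "$i<k$" as "$i$ is served before $k$".

**Lemma C.1 (Descent).** *Let $\nabla\Psi$ be 2-Lipschitz and $0<m\ell\le1/12$. Suppose $z^+=z-m\Lambda(\nabla\Psi(z)+e)-\mu$ with $\mathbb E[\mu\mid z]=0$, where $e$ may be correlated with $\mu$. Then*

$$\mathbb E|\nabla\Psi(z)|^2\le\frac4m\mathbb E[\Psi(z)-\Psi(z^+)]+3\ell\,\mathbb E\|e\|^2+\frac{12}m\mathbb E\|\mu\|^2 .$$

*Proof.* Let $g=\nabla\Psi(z)$ and $d=z^+-z$, so that $\Psi(z^+)\le\Psi(z)+\langle g,d\rangle+\|d\|^2$. Young's inequality gives $\mathbb E\langle g,d\rangle\le\frac m2\mathbb E(|e|^2-|g|^2)$. Moreover,

$$\|d\|^2\le3m^2\ell(|g|^2+|e|^2)+3\|\mu\|^2\le\tfrac m4(|g|^2+|e|^2)+3\|\mu\|^2 .$$

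Add these bounds and rearrange. ∎

### C.2 The Bound with $P_1$

Let $D_t=\frac1K\sum_k\mathbb E\|y_t^k-z_t\|^2$. Let $\bar D$ and $\Gamma$ be the averages of $D_t$ and $\mathbb E|\nabla F(z_t)|^2$ over $t<T$. Split each gradient into three terms:

$$G_t^k=\nabla F_k(z_t)+[\nabla F_k(y_t^k)-\nabla F_k(z_t)]+\nu_t^k .$$

Since $w_t^k-w_t=-\frac\beta K\sum_{i<k}G_{t,s}^i$, the server part of $D_t$ is at most

$$3\beta^2\big(\mathbb E\|\nabla_sF(z_t)\|^2+\zeta_s^2+D_t+\sigma_s^2/K\big).$$

Let $t_0=p\lfloor t/p\rfloor$. The mean squared distance of the client blocks from $\bar x_t$ is at most that from $\bar x_{t_0}-\alpha\sum_{\tau=t_0}^{t-1}\nabla_cF(z_\tau)$. Hence the client part of $D_t$ is at most

$$3\alpha^2\Big(p^2\zeta_c^2+p\sum_{\tau=t_0}^{t-1}D_\tau+p\sigma_c^2\Big).$$

Averaging over $t$ and using $3(\beta^2+p^2\alpha^2)\le\frac12$, we get $\bar D\le6(\ell\Gamma+Q+\Sigma+r^2)$.

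Now $z_{t+1}=z_t-\Lambda(\nabla F(z_t)+e_t)-\Lambda\bar\nu_t$ with $\mathbb E\|e_t\|^2\le D_t$. Lemma C.1 with $\Psi=F$ and $m=1$ gives

$$\Gamma\le4\Delta/T+18\ell^2\Gamma+18\ell(Q+\Sigma+r^2)+12\Sigma .$$

As $18\ell^2\le1/8$, we have $\Gamma\lesssim P_1$. This proves Eq. 7 with $P_1$.

### C.3 The Bound with $P_2$

Put $\lambda=p\ell$. If $\lambda>1/12$, then $P_1\lesssim P_2$. The same holds if $\lambda\le1/12$ and $T<p$, because then $\ell r^2\le\alpha\zeta_c^2\le p\alpha\zeta_c^2/T$. So assume $\lambda\le1/12$ and $T\ge p$. Extending the run to the next multiple of $p$ costs at most a factor two, so assume also that $p$ divides $T$.

**Step 1: the potential.** Let $M_0^k=F_k$, and for $1\le j<p$ let

$$M_j^k(x,w)=\min_u\Big\{F_k(u,w)+\frac{\|u-x\|^2}{2j\alpha}\Big\}.$$

Define $\Phi=\frac1{pK}\sum_{j<p}\sum_kM_j^k$.

The inner problem is strongly convex. Write $\hat y_j^k(z)=(u,w)$ for its solution, and set $\hat y_0^k(z)=z$. Optimality and the envelope theorem give

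$$\hat y_j^k=z-j\alpha\big(\nabla_cF_k(\hat y_j^k),0\big),\qquad\nabla M_j^k(z)=\nabla F_k(\hat y_j^k).\tag{8}$$

Since $j\alpha\le\frac12$, the first identity shows that $\hat y_j^k$ is 2-Lipschitz in $z$ and that

$$\|\hat y_j^k-z\|\le2p\alpha\|\nabla_cF_k(z)\|.\tag{9}$$

In particular, $\nabla\Phi$ is 2-Lipschitz.

Minimizing the quadratic lower bound on $F_k$ gives $F_k-p\alpha\|\nabla_cF_k\|^2\le M_j^k\le F_k$. Together with Assumption 4.3 and $\|\nabla F\|^2\le2(F-\inf F)$, this yields

$$\Phi(z_0)-\inf\Phi\le\Delta+p\alpha\zeta_c^2.\tag{10}$$

**Step 2: the queries track the proximal points.** Fix a round of $p$ iterations that starts at a synchronized point $z$, and index its iterations by $j=0,\dots,p-1$. Let $A=\mathbb E|\nabla\Phi(z)|^2$. Let $U$, $V$ and $Y$ be the averages over $(j,k)$ of

$$\mathbb E\|y_j^k-\hat y_j^k(z)\|^2,\qquad\mathbb E\|\hat y_j^k(z)-z\|^2,\qquad\mathbb E\|y_j^k-z\|^2,$$

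respectively. Then $Y\le2U+2V$ and $\mathbb E\|\nabla\Phi(z)-\nabla F(z)\|^2\le V$. Consequently,

$$p^2\,\mathbb E\|\Lambda\nabla F(z)\|^2\le2p^2\ell A+2\lambda^2V.\tag{11}$$

Eqs. 9 and 11 give $V\le4r^2+8p^2\ell A+8\lambda^2V$, so

$$V\le8r^2+16p^2\ell A.\tag{12}$$

By Eq. 8, the client block of $y_j^k-\hat y_j^k$ equals

$$-\alpha\sum_{i<j}[\nabla_cF_k(y_i^k)-\nabla_cF_k(z)]+j\alpha[\nabla_cF_k(\hat y_j^k)-\nabla_cF_k(z)]-\alpha\sum_{i<j}\nu_{i,c}^k .$$

The leading drift $j\alpha\nabla_cF_k(z)$ has cancelled. This block contributes at most $3\lambda^2(Y+V)+3p\alpha^2\sigma_c^2$ to $U$.

The server block of $y_j^k-\hat y_j^k$ is $-\beta/K$ times the sum of the earlier server gradients in the round. Split each of them into four parts: $\nabla_sF(z)$, its client's deviation from $\nabla_sF(z)$ at $z$, the change from $z$ to the query point, and the noise. The deviations sum to zero over every complete iteration. So this block contributes at most

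$$4\big(p^2\beta^2\,\mathbb E\|\nabla_sF(z)\|^2+\beta^2\zeta_s^2+\lambda^2Y+p\Sigma\big).$$

Adding the two blocks and using Eq. 11,

$$U\le14\lambda^2U+25\lambda^2V+8p^2\ell A+4Q+4p\Sigma .$$

With Eq. 12 and $\lambda\le1/12$, this gives

$$U\le400\lambda^2r^2+22p^2\ell A+8Q+8p\Sigma.\tag{13}$$

**Step 3: descent over rounds.** By Eq. 8, the round ends at $z^+=z-p\Lambda(\nabla\Phi(z)+e)-\mu$, where

$$e=\frac1{pK}\sum_{j,k}[\nabla F_k(y_j^k)-\nabla F_k(\hat y_j^k)],\qquad\mu=\Lambda\sum_j\bar\nu_j .$$

Here $\mathbb E\|e\|^2\le U$ and $\mathbb E\|\mu\|^2\le p\Sigma$. Apply Lemma C.1 with $\Psi=\Phi$ and $m=p$, and insert Eq. 13. The coefficient of $A$ on the right is $66\lambda^2\le\frac12$, so that term can be absorbed. Summing over rounds and using Eq. 10 shows that the average of $A$ is $\lesssim P_2$.

**Step 4: return to $F$.** For any $z_t$ in the round, summing the updates gives

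$$\mathbb E\|z_t-z\|^2\le4(p^2\ell A+\lambda^2V+\lambda^2Y+p\Sigma).$$

By Eqs. 12–13 and $p\ell\le1$,

$$\mathbb E\|\nabla F(z_t)-\nabla\Phi(z)\|^2\le2\,\mathbb E\|z_t-z\|^2+2V\lesssim r^2+(A+\ell Q+\Sigma)/\ell .$$

Finally, $\mathbb E\|\nabla_c\Phi(z)\|^2\le A/\alpha$, $\mathbb E\|\nabla_s\Phi(z)\|^2\le A/\beta$ and $\ell\ge\alpha,\beta$. Averaging over $t$ proves Eq. 7 with $P_2$. ∎

## D Proof of Theorem 4.6

### D.1 Preliminaries

It suffices to give one instance for each $E_i$. We set $L=1$ in their formulas, and allow the smoothness, gap and heterogeneity to exceed their bounds by a universal factor $C$. The general case follows by rescaling $z$ and using the parameters $L/C$, $\Delta/C$, $\zeta_c/C$ and $\zeta_s/C$. This decreases each $E_i$ by at most a constant factor.

For $i\ge2$, the term $E_i$ is proportional to the square of one noise or heterogeneity level. After lowering that level, we may assume $0<E_i\le\Delta$. We then need an instance with $\mathcal G_T\gtrsim E_i$ and gap $O(E_i)$.

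Fix two smooth functions with bounded first and second derivatives:

- $\phi:\mathbb R\to[-2,2]$, with $\phi(s)=s$ on $[-1,1]$;
- $\chi:\mathbb R\to[0,1]$, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$.

Let $\operatorname{clip}_a$ be the projection onto $[-a,a]$. Coordinates start at zero unless stated otherwise, and an unused block is a dummy coordinate. Only the instances in D.3 have noise. At the query of client $k$ in iteration $t$, write $j=t\bmod p$, and write $n=tK+k-1$ for the number of earlier server updates.

### D.2 Large Stepsizes and the Terms $E_1$, $E_4$

**Large stepsizes.** Suppose $\alpha>1$, and let $a=\sqrt\Delta$. Give all clients the loss with $F'(v)=\operatorname{clip}_a(2v)$ in a client coordinate $v$, and start at $v=a/2$. The iterates alternate between $a/2$ and $a/2-\alpha a$. So $\mathcal G_T=\Delta$, while the gap is $\Delta/4$. This proves the theorem for $\alpha>1$. From now on, $\alpha\le1$.

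**The term $E_1$.** Let $a^2=\min\{\Delta,E_1\}$ and $F_k=\Delta\phi(-av/\Delta)$, with $v$ in the block of smaller effective stepsize. The smoothness is $O(a^2/\Delta)=O(1)$. During the run, $0\le av\le T\min\{\alpha,\beta\}a^2\le\Delta$. Hence $\mathcal G_T=a^2$.

**The term $E_4$.** This is a variant of the drift example of Karimireddy et al. (2020). Put

$$\mu=\frac{\lfloor K/2\rfloor}{K}\in\Big[\frac13,\frac12\Big],\qquad a_j=1-(1-\alpha)^j,\qquad\vartheta=\frac1p\sum_{j<p}(1-\alpha)^j .$$

In a client coordinate $v$, give $\mu K$ clients $F_k'(v)=\operatorname{clip}_{\zeta_c}(v)-\zeta_c$. Give the others $F_k'=\mu\vartheta\zeta_c/(1-\mu)$. Then

$$F'(v)=\mu\big(\operatorname{clip}_{\zeta_c}(v)-(1-\vartheta)\zeta_c\big),$$

and the gap is $\mu(1-\vartheta)^2\zeta_c^2/2$.

After $j$ local steps from zero, the mean is $\bar v_j=\mu\zeta_c(a_j-j\alpha\vartheta)$. It vanishes at $j=p$, so the run is periodic. Since $a_j\le\min\{1,j\alpha\}$, we have $\bar v_j\le(1-\vartheta)\zeta_c/2$. Thus $|F'(\bar v_j)|\ge(1-\vartheta)\zeta_c/6$.

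Finally, $a_j\asymp\min\{1,j\alpha\}$ and $p\ge2$ give $1-\vartheta=\frac1p\sum_{j<p}a_j\asymp\min\{1,p\alpha\}$.

### D.3 The Noise Terms $E_2$, $E_3$

Let $d=(KT)^2$. Fix a smooth even function $\iota$ that equals 0 on $[-\frac12,\frac12]$ and 1 outside $(-1,1)$. For $a>0$ and $u\in\mathbb R^d$, put

$$J(u)=a^2\sum_i\iota(u_i/a),\qquad D(u)=\|\nabla J(u)\|^2=a^2\sum_i\iota'(u_i/a)^2 .$$

Both functions have diagonal Hessians of norm $O(1)$, and $\|\nabla D\|\lesssim\sqrt D$.

In both instances, all clients share a loss

$$F(u,v)=\delta\,\chi(D/\delta)\,\Theta(J/\delta,\,v/\sqrt\delta),$$

where $\Theta$ and its first two derivatives are bounded by universal constants. On $\{D\le2\delta\}$, the three inner functions have gradients $O(\delta^{-1/2})$ and Hessians $O(\delta^{-1})$. Elsewhere $F=0$. So $F$ is $O(1)$-smooth, its gradient is bounded, and $|F|\lesssim\delta$.

The sample loss is $F+\langle\xi,u\rangle$, where $\xi$ is uniform among the $2d$ signed coordinate vectors of length $\sigma$. With probability at least $\frac12$, the $KT$ samples use distinct coordinates. We work on this event.

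**The term $E_2$.** Place $u$ on the server, and place $v$ in the block of smaller effective stepsize. Choose

$$\sigma=\sigma_s,\quad a=\eta_s\sigma_s,\quad\delta=\frac{Ka^2}{\min\{\alpha,\beta\}}\asymp E_2,\quad\Theta(s,s')=\phi(s-s').$$

By induction, at each query $u$ has $n$ entries $\pm a$ and all others zero. At such a point $J=na^2$ and $\nabla J=\nabla D=0$, so only the noise moves $u$.

Also $\partial_vF=-\sqrt\delta$ as long as the argument of $\phi$ lies in $[-1,1]$. If $v$ is a client coordinate, then $v=t\alpha\sqrt\delta$ and the argument is $(k-1)\alpha/K$. If it is a server coordinate, then $v=n\eta_s\sqrt\delta$ and the argument is zero. In both cases $\|\nabla F(z_t)\|^2=\delta$ for all $t<T$. Hence $\mathcal G_T\ge\delta/2$.

**The term $E_3$.** Glasgow et al. (2022) exhibit the corresponding bias for convex losses. Here $p\alpha\le1$. Place $u$ and $v$ on the clients, and choose

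$$\sigma=\sigma_c,\quad a=\alpha\sigma_c,\quad\delta=pa^2=E_3,\quad\Theta(s,s')=\cos(2\pi s)\,\phi(s').$$

By induction, at local step $j$ each client's $u$ has $j$ entries $\pm a$, and its other entries lie in $\{0,\pm a/K\}$. Thus $J/\delta=j/p$, $\nabla_uF=0$ and $\partial_vF=\sqrt\delta\cos(2\pi j/p)$.

These cosines sum to zero over a round. So $v$ returns to zero, and $|v|\le p\alpha\sqrt\delta\le\sqrt\delta$ throughout, as the induction requires. At the averaged model, every entry of $u$ lies in $\{0,\pm a/K\}$. There $J=0$ and $\partial_vF=\sqrt\delta$. Hence $\mathcal G_T\ge\delta/2$.

### D.4 Two Lemmas

The remaining instances drive a server coordinate uphill at constant speed. The first lemma converts this motion into a large client gradient.

**Lemma D.1 (Transfer).** *Let the functions $H_k$ depend on variables that include a scalar server coordinate $h$. Suppose the noiseless run on the losses $H_k+bh$ has $\partial_hH_k=-2b$ at every query. Add a client coordinate $v$, and put*

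$$\delta=(1+\rho)b^2,\qquad F_k=H_k+\delta\,\phi\big(b(h-\sqrt\rho\,v)/\delta\big).$$

*The added term is $O(1)$-smooth and bounded by $2\delta$. In the run on the $F_k$, its gradient in $(h,v)$ equals $(b,-\sqrt\rho\,b)$ at every $z_t$.*

*Proof.* The argument of $\phi$ is linear, with squared gradient norm $1/\delta$. This gives the smoothness. While the argument lies in $[-1,1]$, the old variables follow the given run, so $h=n\eta_sb$. Meanwhile $v=t\alpha\sqrt\rho\,b$. The argument at a query is therefore $(k-1)\eta_s/(1+\rho)\in[0,\alpha]$, which closes the induction. At $z_t$ it is zero. ∎

The second lemma produces the motion from a rotating force. We identify $\mathbb R^2$ with $\mathbb C$.

**Lemma D.2 (Rotation).** *Let $N\ge3$, $a>0$ and $m=\min\{1,N\eta_s\}$. There are $b\asymp ma$, $R\asymp a\max\{1,N\eta_s\}$ and points $q_n\in\mathbb C$ such that*

$$H(\theta,q,h)=-a\,\chi(|q|^2/R^2)\operatorname{Re}\big(\bar q\,e^{i(\theta-h/R)}\big)$$

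*satisfies, at each point $(2\pi n/N,\,q_n,\,n\eta_sb)$,*

$$q_n-\eta_s\nabla_qH=q_{n+1},\qquad\partial_hH=-2b,\qquad\partial_\theta H=2bR .$$

*Moreover, $H=aR\,H_0(\theta,q/R,h/R)$ for a fixed function $H_0$ that is bounded together with its first two derivatives.*

*Proof.* Let $\omega=2\pi/(N(1+m^2/5))$, so that $0<\omega\le2\pi/3$. Define $b,R>0$ and $q_n$ by

$$bR=\frac{\eta_sa^2}4\cot\frac\omega2,\qquad\frac bR=\frac{m^2\omega}{5\eta_s},\qquad q_n=\frac{\eta_sa\,e^{in\omega}}{e^{i\omega}-1}.$$

Since $\omega\cot(\omega/2)\asymp1$, the numbers $b$ and $R$ have the stated orders. Also $|q_n|^2/R^2=2m^2\omega/(5\sin\omega)\le1$, because $\sin\omega\ge2\omega/5$ on this range. So the cutoff is inactive at $q_n$.

The phase $\theta-h/R$ equals $n(2\pi/N-m^2\omega/5)=n\omega$. Hence $\nabla_qH=-ae^{in\omega}$, which gives the first identity. Next,

$$\partial_\theta H=a\operatorname{Im}(\bar q_ne^{in\omega})=\tfrac12\eta_sa^2\cot(\omega/2)=2bR,$$

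and $\partial_hH=-\partial_\theta H/R$. The last claim is immediate from the formula for $H$. ∎

### D.5 The Order Term $E_5$

Apply Lemma D.2 with $N=K$ and $a=\zeta_s$. Place $(q,h)$ on the server, start $q$ at $q_0$, and let $H_k=H(2\pi(k-1)/K,q,h)$.

These functions sum to zero. Their gradients are $O(\zeta_s)$ and their Hessians are $O(a/R)=O(1)$. Since $H$ is $2\pi$-periodic in $\theta$, the run on $H_k+bh$ visits the points $(q_n,n\eta_sb)$. So Lemma D.1 applies, and $F$ is just the added term. Its gap is $O(\delta)$, and $\mathcal G_T=\delta=(1+\rho)b^2\asymp E_5$.

### D.6 The Interaction Term $E_6$

We may assume $E_6>E_4$, which forces $\rho>1$ and $p\alpha<1$. Put $r=p\alpha\zeta_c$, so that $r\le\zeta_c$ and $r^2<E_6$. Let $u\in\mathbb R^2$ be a client variable. Choose unit vectors $\mathbf n_1,\dots,\mathbf n_K$ with sum zero, and in the loss of client $k$ write $s=\langle\mathbf n_k,u\rangle$.

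In each of two cases, we construct $O(1)$-smooth functions $H_k$ that meet the hypothesis of Lemma D.1 and satisfy

$$\|\nabla H_k\|\lesssim\zeta_c,\qquad\Big|\frac1K\sum_kH_k\Big|\lesssim E_6,\qquad\rho b^2\asymp E_6.\tag{14}$$

This suffices. The heterogeneity is $O(\zeta_c)$ in both blocks, and $\zeta_c\le\zeta_s$. The gap is $O(E_6)$, and $|\partial_vF(z_t)|^2=\rho b^2$ for every $t$.

**Case 1: $p\beta\le1$.** Here $E_6=\rho(p\beta r)^2$. Apply Lemma D.2 with $N=pK$ and $a=r$, so that $R\asymp r$ and $b\asymp p\beta r$. Place $(q,h)$ on the server, start $q$ at $q_0$, and define

$$H_k=H\Big(\frac{2\pi s}r+\frac{2\pi(k-1)}N,\;q,\;h\Big)-\Big(\zeta_c+\frac{4\pi bR}r\Big)s .$$

The first term has value $O(r^2)$, gradient $O(r)$ and Hessian $O(1)$. The linear terms have slope $O(\zeta_c)$ and cancel in the mean. This proves the smoothness and Eq. 14.

We claim that each query of the run on $H_k+bh$ has $u=(jr/p)\mathbf n_k$, $q=q_n$ and $h=n\eta_sb$. At this point, the first argument of $H$ equals $2\pi n/N$ modulo $2\pi$. Lemma D.2 then gives $\partial_hH_k=-2b$, the next values of $q$ and $h$, and $\partial_sH_k=-\zeta_c$. So $u$ advances by $(r/p)\mathbf n_k$. At the end of a round, the points $r\mathbf n_k$ average to zero. The claim follows by induction.

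**Case 2: $p\beta>1$.** Here $E_6=\min\{\zeta_c^2,\rho r^2\}$. Define

$$\gamma=\frac{E_6}{2\zeta_c},\qquad\theta_j=\frac{(2j+1)\pi}p,\qquad s_j=\alpha\sum_{i<j}(\zeta_c+\gamma\cos\theta_i),\qquad c_j=-s_j\sin\theta_j .$$

Since $\gamma\le\zeta_c/2$, we have $0\le s_j\le3r/2$ for $j\le p$. Summing geometric series gives

$$\sum_{i<j}\cos\theta_i=\frac{\sin(2\pi j/p)}{2\sin(\pi/p)},\qquad\sum_{j<p}j\sin\theta_j=-\frac p{2\sin(\pi/p)} .$$

So $\bar c=\frac1p\sum_{j<p}c_j$ lies between the two numbers $\alpha(\zeta_c\pm\gamma)/(2\sin(\pi/p))$. In particular, $\bar c\asymp r$.

Let $\Pi'$ be the $2\pi$-periodic, piecewise linear interpolant of the values $c_j-\bar c$ at the nodes $\theta_j$, $0\le j<p$. The nodes are equally spaced and the values sum to zero. So $\Pi(\theta)=\int_0^\theta\Pi'$ is periodic. Consecutive values differ by $O(r/p)$. This includes the last and the first, because $c_0=0$ and $|c_{p-1}|\le\frac32r\sin(\pi/p)$. Therefore $|\Pi|$, $|\Pi'|$ and the Lipschitz constant of $\Pi'$ are all $O(r)$.

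Set

$$R=\gamma+2r,\qquad b=\sqrt{\frac{\pi\gamma\bar c}{p\beta}},\qquad B=\frac{p\beta b}{2\pi},$$

and define

$$H_k=-\zeta_cs-\gamma R\,\phi(s/R)\cos\theta+\gamma\Pi(\theta),\qquad\theta=\frac\pi p+\frac{h-(k-1)\eta_sb}B .$$

*Trajectory.* Suppose a query has $u=s_j\mathbf n_k$ and $h=n\eta_sb$. Then $\theta=\theta_j$ modulo $2\pi$, and $s_j\le R$. Hence

$$\partial_sH_k=-\zeta_c-\gamma\cos\theta_j,\qquad\partial_hH_k=\frac\gamma B(s_j\sin\theta_j+c_j-\bar c)=-\frac{\gamma\bar c}B=-2b .$$

The updates on $H_k+bh$ produce $s_{j+1}\mathbf n_k$ and $(n+1)\eta_sb$. Averaging resets $u$ to zero. By induction, the hypothesis of Lemma D.1 holds.

*Bounds.* We have $B^2\asymp p\beta\gamma r$ and $\gamma\le\rho r^2/(2\zeta_c)=p\beta r/2$. Since $p\beta>1$, it follows that $R\lesssim p\beta r$, and so

$$\gamma^2\le\gamma R\lesssim B^2 .$$

The function $H_k$ is $C^1$ and piecewise $C^2$. Its second derivatives in $(s,h)$ are $O(\gamma/R)$, $O(\gamma/B)$ and $O(\gamma R/B^2)$. All three are $O(1)$.

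Because $R\lesssim\zeta_c$, its first derivatives satisfy $|\partial_sH_k|\lesssim\zeta_c$ and $|\partial_hH_k|\lesssim\gamma R/B\lesssim\zeta_c$. The linear terms cancel in the mean, and the remaining terms are $O(\gamma R)=O(E_6)$. Finally, $\rho b^2=\pi\gamma\bar c/(p\alpha)\asymp\gamma\zeta_c\asymp E_6$. This proves Eq. 14.

Every sample loss in this appendix has a bounded Lipschitz gradient. Taking $g_k$ to be the identity and $f_k$ to be that loss gives the form of Eq. 2. ∎

## E Proofs of Theorems 4.7–4.8 and Corollary 4.9

**Theorem 4.7.** Here $\alpha=\eta$, $\beta=K\eta$ and $\rho=K$. Once capped at $\zeta^2$, the five terms of $\mathcal E$ are at most $E_1,E_2,E_5,E_4,E_6$, respectively. Since $\epsilon_0^2\le\min\{\zeta^2,L\Delta\}$, Theorem 4.6 gives the lower bound in Eq. 4.

The upper bound is trivial unless $\mathcal E\le\epsilon_0^2/144$. In that case $pL\eta\le1/12$ and $KL\eta\le1/12$. Theorem 4.5 then gives

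$$\mathcal G_T\lesssim\mathcal E+KpL^2\eta^2\sigma^2+p\zeta^2/T .$$

The second term is at most $KL\eta\sigma^2$. Also $pL\eta\zeta\le\epsilon_0\le L\Delta/\zeta$, so the third term is at most $\Delta/(\eta T)$. This proves Eq. 4.

Up to constants, $\mathcal W_T\le\epsilon^2$ therefore holds exactly when every term of $\mathcal E$ is at most $\epsilon^2$. The last four terms require $1/(L\eta)$ to be at least the bracket in Eq. 5. The first requires $T\gtrsim\Delta/(\eta\epsilon^2)$. Taking the largest permitted $\eta$ gives Eq. 5. ∎

**Theorem 4.8.** For $\beta=\alpha\le1/(12pL)$, Theorem 4.5 gives

$$\mathcal G_T\lesssim\frac\Delta{\alpha T}+\frac{L\alpha(\sigma_c^2+\sigma_s^2)}K+L^2\alpha^2(\zeta_s^2+p\sigma_c^2+p^2\zeta_c^2).\tag{15}$$

Choose $1/(L\alpha)$ to be a large constant times the bracket in Eq. 6. This choice is permitted because $\zeta_c\ge\epsilon$, and it proves the upper bound.

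Conversely, suppose $\mathcal W_T\le\epsilon^2$. For small $c$, Theorem 4.6 gives $E_i\lesssim\epsilon^2$ for every $i$. Then $E_4$ and $E_5$ force $pL\alpha<1$ and $L\beta<1$. The terms $E_2,\dots,E_5$ now yield

$$\frac1{L\alpha}\gtrsim\frac{\sqrt p\,\sigma_c+p\zeta_c}\epsilon,\qquad\frac1{L\beta}\gtrsim\frac{\sigma_s^2}{K\epsilon^2}+\frac{\zeta_s}\epsilon .$$

Inserting these into $E_1\lesssim\epsilon^2$ proves the lower bound. ∎

**Corollary 4.9.** For part 1, write $\sigma=\sigma_c=\sigma_s$. The instances for $E_1$, $E_2$ and large stepsizes have identical clients. They show that SFL-V2 needs $\Omega(KL\Delta\sigma^2/\epsilon^4)$ iterations. For SFL-V1, apply Eq. 15 with the whole model in the client block. This recovers the known Local SGD bound (Koloskova et al., 2020), which gives $O(L\Delta\sigma^2/(K\epsilon^4))$ iterations for small $\epsilon$.

For part 2, Eq. 15 shows that SFL-V2 needs $O(L\Delta\zeta_s/\epsilon^3)$ iterations for small $\epsilon$. In SFL-V1, server coordinates follow the same dynamics as client coordinates. So the three instances of D.2 can be placed in the server block, with $\eta_s$ as the effective stepsize and $\zeta_s$ in place of $\zeta_c$. They show that the worst-case error of SFL-V1 is

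$$\gtrsim\min\Big\{L\Delta,\;\frac\Delta{\eta_sT}+\min\{1,pL\eta_s\}^2\zeta_s^2\Big\}.$$

For small $\epsilon$, this forces $T\gtrsim pL\Delta\zeta_s/\epsilon^3$. ∎
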